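\documentclass[twoside,11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title{A Short Proof that Calibrated Direct Cleaning\\
Gives the Lowest FPR Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimation of a classifier's false positive rate (FPR) from
validation data in which some positives are labeled as negatives.
\citet{tittelfitz2023} proved that if the classifier's own scores are used to
restore the correct number of positive labels, the resulting estimate is at
most the true FPR, and is the lowest among comparable cleaning methods with
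the same error. We prove this theorem in a few lines from a single inclusion
of events. The proof uses no lemmas and no analysis of cleaning errors, so it
also removes the restriction to methods with the same error. The comparison
with the true FPR is a special case, because the true label can itself be
treated as a competitor.
\end{abstract}

\noindent\textbf{Keywords:} label noise, model validation, false positive
rate, fraud detection, trimming bounds

\section{Introduction}

We study the validation of a fraud model when part of the fraud in the
validation set has gone unnoticed. An example has features $x$, a true label
$y$ and an observed label $y^*$, with $1$ standing for fraud. The model gives
it a score $f=f(x)$ and flags it when $f>t$. The quantity of interest is the
false positive rate $p(f>t\mid y=0)$. Since $y$ is hidden, one applies a
\textbf{cleaning method}, which produces a new label $c=c(x,y^*)\in\set{0,1}$,
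and reports $p(f>t\mid c=0)$.

In the terminology of \citet{tittelfitz2023}, a method is \textbf{calibrated}
if $p(c=1)=p(y=1)$. A \textbf{direct method} $\wt c$ keeps all observed fraud
and adds every example that scores above a cutoff $\tau$, so that
\begin{align}
\label{direct}
    \wt c=0 \quad\Longleftrightarrow\quad y^*=0 \text{ and } f\le\tau .
\end{align}
The main theorem of that paper has two conclusions. First, a calibrated direct
method reports the lowest FPR of all calibrated methods that keep the observed
fraud and make as many cleaning errors as it does. Second, it reports at most
the true FPR.

Our contribution is a simpler proof of both conclusions (Theorem \ref{main}).
It rests on two observations. The first is that it is easier to count the
negatives \emph{below} the threshold. For $t<\tau$ the direct method keeps every
observed negative with $f\le t$, and no competitor can keep more. The second is
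that this reasoning applies to any labeling, whether or not it can be computed
from $(x,y^*)$. In particular it applies to $y$, which gives the second
conclusion with no further work.

\section{Background}

\subsection{The Original Proof}\label{original}

The argument of \citet{tittelfitz2023} is organized around the error events
$e_1=\set{y=0,c=1}$ and $e_2=\set{y=1,c=0}$. A lemma shows that calibration
makes them equally likely. A proposition then writes the error of the FPR
estimate as a multiple of
\begin{align}
\label{bracket}
    p(f>t\mid e_1)-p(f>t\mid e_2).
\end{align}
After the immediate case $t\ge\tau$, the two terms are bounded separately. The
bound on the second uses six auxiliary probabilities and the hypothesis that
the methods have equal error.

We keep the immediate case and replace all the other steps by one inclusion.
Because we never condition on $e_1$ or $e_2$, we also cover error-free
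cleaning, for which \eqref{bracket} is undefined.

\subsection{Existing Work}

We know of no other published proof of this theorem, but the extremal principle
behind it is classical and we claim no credit for it. Filling a set of
prescribed mass in order of score is the idea of the Neyman--Pearson lemma
\citep{neyman1933} and of the bathtub principle
\citep[Theorem 1.14]{lieb2001}. The closest form is the trimming bound of
\citet{horowitz1995}, also used by \citet{lee2009}: if distribution functions
satisfy $F=\lambda G+(1-\lambda)H$ with $0<\lambda\le1$, then
$G\le\min\set{1,F/\lambda}$, with equality when $G$ is the lowest
$\lambda$-fraction of $F$. One could derive Theorem \ref{main} from this bound
by writing the law of $f$ given $y^*=0$ as a mixture and identifying the trimmed
law with that of $f$ given $\wt c=0$. Our proof establishes the needed instance
directly, without mixtures or quantiles.

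In positive-unlabeled learning, \citet[Theorem 1]{claesen2015} bound the true
FPR of a finite ranking from below by treating suitably ranked unlabeled
examples as positives. This is a close relative of the second conclusion above.
Their proof passes through the true positive rate (TPR) and auxiliary results on
sets of positives. None of the results in this section is used in our proofs.

\section{Theoretical Results and Intuition}

Here we fix the hypotheses and state the results. The proofs are in Appendix
\ref{proofs}, beginning with that of the main theorem, which depends on no other
result.

\subsection{Preliminaries}

All variables live on one probability space, which may be a population or a
finite validation set. We assume $p(y=0)>0$, so that the FPR is defined. The
scores may have any distribution, and ties are allowed.

Call a $\set{0,1}$-valued random variable $c$ \textbf{admissible} if
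\begin{align}
\label{admissible}
    p(c=0)=p(y=0) \qquad\text{and}\qquad p(y^*=1,\,c=0)=0 ,
\end{align}
that is, if it is calibrated and keeps the observed fraud. We do not require $c$
to be a function of $(x,y^*)$. Its estimation error at threshold $t$ is
\begin{align*}
    \Delta FPR(c;t):=p(f>t\mid y=0)-p(f>t\mid c=0).
\end{align*}
A calibrated direct method is admissible by \eqref{direct}. The true label $y$
is admissible exactly when
\begin{align}
\label{noise}
    p(y^*=1,\,y=0)=0 .
\end{align}
This is the \textbf{class-conditional} noise assumption, which
\citet[Section 1]{tittelfitz2023} adopts for the whole paper.

\subsection{Main Results}

\begin{theorem}
\label{main}
Let $\wt c$ be a calibrated direct method and let $t$ be any threshold. Then
\begin{align*}
    \Delta FPR(c;t)\le\Delta FPR(\wt c;t)
    \qquad\text{for every admissible } c .
\end{align*}
In particular, under class-conditional noise \eqref{noise},
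$\Delta FPR(\wt c;t)\ge0$.
\end{theorem}

The original theorem maximizes only over the admissible cleaning methods with
$p(y=0,c=1)=e$, where $e=p(y=0,\wt c=1)$.\footnote{The original statement also
records that $e=p(y=1,\wt c=0)$. To see this, subtract $p(y=0,\wt c=0)$ from both
sides of $p(y=0)=p(\wt c=0)$.} This smaller class contains $\wt c$, so Theorem
\ref{main} includes the original result.

Calibration fixes the size of each class, and cleaning does not change which
examples are flagged. A lower FPR estimate therefore means a higher TPR
estimate. This gives the companion statement for
$\Delta TPR(c;t):=p(f>t\mid y=1)-p(f>t\mid c=1)$.

\begin{corollary}
\label{tpr}
In the setting of Theorem \ref{main}, suppose $p(y=1)>0$. Then
$\Delta TPR(\wt c;t)\le\Delta TPR(c;t)$ for every admissible $c$, and under
\eqref{noise}, $\Delta TPR(\wt c;t)\le0$.
\end{corollary}

One point about the hypotheses needs care. A footnote to the original theorem
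offers $p(y^*=1,c=0)=0$ as a weaker substitute for \eqref{noise}. For the
maximality conclusion this is correct, and Theorem \ref{main} proves that
conclusion with no assumption on the noise. The sign conclusion, however, is
false under the substitute alone (Section \ref{examples}). The original proof
uses \eqref{noise} when it infers $f>\tau$ from $y=0$ and $\wt c=1$. For
completeness, we give the exact condition for the sign under arbitrary noise.

\begin{proposition}
\label{sign}
Let $\wt c$ be a calibrated direct method, and do not assume \eqref{noise}. Then
$\Delta FPR(\wt c;t)\ge0$ if and only if
\begin{align*}
    p(f\le t,\,y=0,\,y^*=1)\le p(f\le t,\,y=1,\,y^*=0).
\end{align*}
\end{proposition}

\section{Examples}\label{examples}

Table \ref{tab} lists two populations, each with three equally likely examples.
In both, the direct method with $\tau=0.5$ is calibrated.

\begin{table}[htbp]
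\centering
\caption{Two populations and their direct cleanings}
\label{tab}
\medskip
\begin{tabular}{c|ccc|ccc}
\toprule
 & \multicolumn{3}{c|}{Population A} & \multicolumn{3}{c}{Population B}\\
$f$ & $y$ & $y^*$ & $\wt c$ & $y$ & $y^*$ & $\wt c$\\
\midrule
0.2 & 0 & 0 & 0 & 0 & 1 & 1\\
0.4 & 1 & 0 & 0 & 1 & 0 & 0\\
0.8 & 0 & 0 & 1 & 1 & 0 & 1\\
\bottomrule
\end{tabular}
\end{table}

Population A satisfies \eqref{noise}. At $t=0.6$ the true FPR is $1/2$ and the
direct estimate is $0$, so $\Delta FPR(\wt c;t)=1/2$. Relabeling either of the
other two examples instead would give the correct FPR.\footnote{This example
also exposes a slip in the proposition mentioned in Section \ref{original}. It
gives the factor multiplying \eqref{bracket} as $p(c=1)$, which would yield
$1/3$ here. For calibrated $c$ we have
$p(y=0)\,\Delta FPR(c;t)=p(f>t,e_1)-p(f>t,e_2)$, so the correct factor is
$p(e_1)/p(y=0)$. The original argument survives the correction, since this
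factor is also constant over the methods it compares.}

Population B satisfies $p(y^*=1,\wt c=0)=0$ but violates \eqref{noise}. At
$t=0.3$ the true FPR is $0$ and the direct estimate is $1$, so
$\Delta FPR(\wt c;t)=-1$. The noise assumption therefore cannot be dropped from
the last sentence of Theorem \ref{main}.

\section{Conclusion and Summary}

All calibrated labelings have the same mass of negatives. Among those that keep
the observed fraud, the direct method places the most negatives at or below any
threshold, and so it reports the lowest FPR. Under class-conditional noise the
true labeling is one of the competitors, so the reported FPR is at most the true
one. The amount of cleaning error plays no part in either statement.

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Cancelling the true FPR and taking complements, we must show that
\begin{align*}
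    p(f\le t\mid c=0)\le p(f\le t\mid \wt c=0).
\end{align*}
If $t\ge\tau$, the right side is $1$ by \eqref{direct}. If $t<\tau$, an example
with $f\le t$ and $c=0$ has $f\le\tau$ and, almost surely by \eqref{admissible},
$y^*=0$; hence it has $\wt c=0$. Thus
\begin{align*}
    p(f\le t,\,c=0)\le p(f\le t,\,\wt c=0),
\end{align*}
and we divide by $p(c=0)=p(\wt c=0)$. Under \eqref{noise} we may take $c=y$,
which gives $\Delta FPR(\wt c;t)\ge\Delta FPR(y;t)=0$.
\end{proof}

The remaining two proofs concern the supplementary statements.

\begin{proof}[Proof of Corollary \ref{tpr}]
Every calibrated $c$, including $c=y$, satisfies
\begin{align*}
    p(f>t)=p(y=0)\,p(f>t\mid c=0)+p(y=1)\,p(f>t\mid c=1).
\end{align*}
Subtracting the identity for $c$ from the one for $y$ gives
\begin{align*}
    p(y=1)\,\Delta TPR(c;t)=-p(y=0)\,\Delta FPR(c;t),
\end{align*}
and both claims follow from Theorem \ref{main}.
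\end{proof}

\begin{proof}[Proof of Proposition \ref{sign}]
By calibration, $\Delta FPR(\wt c;t)\ge0$ is equivalent to
$p(f\le t,y=0)\le p(f\le t,\wt c=0)$. By \eqref{direct}, the events
$\set{\wt c=0}$ and $\set{f\le t,y^*=0}$ are nested, and their intersection is
$\set{f\le t,\wt c=0}$. Hence
\begin{align*}
    p(f\le t,\,\wt c=0)=\min\set{p(y=0),\ p(f\le t,\,y^*=0)}.
\end{align*}
Since $p(f\le t,y=0)\le p(y=0)$ always holds, the condition reduces to
$p(f\le t,y=0)\le p(f\le t,y^*=0)$. Subtracting $p(f\le t,y=0,y^*=0)$ from both
sides gives the stated inequality.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Claesen et~al.(2015)]{claesen2015}
M.~Claesen, J.~Davis, F.~De~Smet, and B.~De~Moor.
Assessing binary classifiers using only positive and unlabeled data.
arXiv:1504.06837, 2015.

\bibitem[Horowitz and Manski(1995)]{horowitz1995}
J.~L. Horowitz and C.~F. Manski.
Identification and robustness with contaminated and corrupted data.
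\emph{Econometrica}, 63(2):281--302, 1995.

\bibitem[Lee(2009)]{lee2009}
D.~S. Lee.
Training, wages, and sample selection: Estimating sharp bounds on treatment
effects.
\emph{Review of Economic Studies}, 76(3):1071--1102, 2009.

\bibitem[Lieb and Loss(2001)]{lieb2001}
E.~H. Lieb and M.~Loss.
\emph{Analysis}. Second edition, American Mathematical Society, 2001.

\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society of London, Series A},
231:289--337, 1933.

\bibitem[Tittelfitz(2023)]{tittelfitz2023}
J.~Tittelfitz.
FPR estimation for fraud detection in the presence of class-conditional label
noise.
arXiv:2308.02695, 2023.

\end{thebibliography}

\end{document}
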